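# Budget-feasible mechanisms for submodular valuations with ratio 2.4 + ε in polynomial time

Claude

*Autonomous unpublished manuscript*

**Keywords:** Mechanism design, Budget-feasible, Submodular valuations, Approximation

**Abstract.** We study Budget-Feasible Mechanisms (BFMs) for monotone submodular valuations in the value oracle model. Han, Zhang and Cui obtained an approximation ratio of 4.08 for this problem, and Han and Lu recently lowered it to 3.796. For every fixed $\varepsilon>0$, we give a universally truthful polynomial-time BFM with ratio $12/5+\varepsilon$, without any large-market assumption. For small $\varepsilon$ this is below $1+\sqrt2$, a ratio that no deterministic BFM can beat even with unlimited computation. We also give a variant with ratio $17/5+\varepsilon$ that makes only $\mathcal O(n)$ value queries.

## 1. Introduction

An advertiser who recruits seed users in a social network has a limited amount to spend, and each user privately knows the reward that would make participation worthwhile [15]. The owner of a crowdsourcing task is in the same position when hiring workers [2]. In both applications the value of a group has diminishing returns, and participants may overstate their costs.

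Singer [14] formalized such problems as *budget-feasible mechanism design*. A buyer with a monotone submodular valuation $f$ chooses among $n$ sellers. Reporting the true cost must be a dominant strategy, and the payments must not exceed a budget. The buyer's value is compared with that of the best set whose true cost fits the budget.

### 1.1. Main results of earlier work

**BFMs for monotone submodular valuations:** Singer [14] gave the first constant ratio. In polynomial time, it was improved to 7.91 by Chen et al. [7], to 5 by Jalaly and Tardos [11], and to 4.75 by Balkanski et al. [3]. The main theorem of Han, Zhang and Cui [10, Theorem 1] gives a randomized clock auction with ratio 4.08 and $\mathcal O(n)$ value queries. The best ratio we know of in the literature is 3.796, which Han and Lu [9] achieve deterministically in linear time.

**Lower bounds and additive valuations:** Even for additive valuations, deterministic BFMs have ratio at least $1+\sqrt2$, and universally truthful BFMs have ratio at least 2 [7]. Gravin et al. [8] match the latter bound for additive valuations.

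**BFMs for other models:** Better ratios than 3.796 are known in large markets, where no single seller matters [2,11]. Constant ratios are also known for XOS valuations [4] and for posted prices under random arrivals [5,6].

### 1.2. Limitations of earlier mechanisms and our contributions

The auctions of [9,10] lower their prices as the accepted set grows, and in the end they drop some accepted sellers to meet the budget. This loses value in two ways. Dropped sellers have already depressed the offers made to others. Also, a valuable seller who accepts an offer may have been willing to take much less.

We address the first loss by pacing the spending on sellers of small marginal value. We address the second by comparing the bids of the other sellers. Our results are as follows, for any fixed $\varepsilon>0$.

- There is a universally truthful polynomial-time BFM with ratio $2.4+\varepsilon$ (Theorem 1). In particular, efficient randomized BFMs for submodular valuations have a better worst-case ratio than all deterministic ones.
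- There is a universally truthful BFM with ratio $3.4+\varepsilon$ that makes $\mathcal O(n)$ value queries (Theorem 2). This improves on 4.08 and 3.796 at the same order of query complexity.

These gains have a price. Unlike those of [9,10], our mechanisms use sealed bids, and we do not claim obvious strategyproofness. The exponent in Theorem 1 and the hidden constant in Theorem 2 are very large, so both results are theoretical.

Several ingredients come from earlier work. Choosing a set that trades value against cost, and then treating it as additive, is due to Bei et al. [4]. Pruning by density and then offering random prices to two groups is due to Gravin et al. [8]. Our posted prices add a decay term to the supply-dependent prices of [10], and other adaptive thresholds for random arrivals appear in [5,6]. We do not claim logarithmic potentials as new; see [9] and, for a related model, [1]. Our sampling steps follow the sample-and-prune idea of [12].

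What is new is the reduction, with negligible loss, to a search over sets of *constant size* together with an almost divisible reserve of sellers at known prices. We also design a potential and a price lottery that exploit this reserve.

Section 2 fixes the model. Sections 3 and 4 present the two mechanisms, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

Let $\mathcal N$ be a set of $n$ sellers, and let $f:2^{\mathcal N}\to\mathbb R_{\ge0}$ be monotone and submodular. We write $f(X\mid Y)=f(X\cup Y)-f(Y)$. Subtracting $f(\emptyset)$, we may assume $f(\emptyset)=0$.

We scale the budget to 1. Seller $u$ has a private cost $c(u)\ge0$. Sellers bidding above 1 are discarded at the outset, so all bids lie in $[0,1]$. Costs, prices and weights of sets are the sums over their members. Let $O$ maximize $f$ subject to $c(O)\le1$, and let $\mathrm{OPT}=f(O)$.

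A *universally truthful BFM* is a distribution over deterministic mechanisms, each of which is truthful, individually rational, and pays at most 1 in total. It has ratio $\rho$ if its winner set $S$ satisfies $\mathrm{OPT}\le\rho\,\mathbb E[f(S)]$ on every instance. We say that a seller *accepts* a price if its bid is at most that price. As in [9], elementary real operations have unit cost.

We use two standard facts.

- **Myerson's lemma** [13]. Suppose that winners keep winning when they lower their bids, each winner is paid the supremum of its winning bids, and losers are paid nothing. Then the mechanism is truthful and individually rational.
- **Sequential weights.** Order a set $X$, and let $w(u)$ be the marginal gain of $u$ over its predecessors. By submodularity,
$$w(X)=f(X),\qquad w(X')\le f(X')\quad\text{for all }X'\subseteq X.\tag{1}$$

Throughout, $1/\varepsilon\ge20$ is an integer, $\mathcal O(\varepsilon)$ hides absolute constants, and
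$$k=\varepsilon^{-7},\qquad K=2\varepsilon^{-9},\qquad \gamma=\varepsilon^2,\qquad b=5/7,\qquad \beta=9/5 .$$
Ties are broken by fixed orders that do not depend on the bids. Among sets, smaller ones come first.

## 3. Polynomial-time BFM for monotone submodular valuations

Our mechanism, ScreenSelect, runs Screen (Algorithm 1) and then Procure (Algorithm 2).

Screen returns a *reserve* $Q$ of sellers who have accepted a posted price, and a set $D$ of *deferred* sellers whose bids it has not read. Its first loop leaves only sellers of small marginal gain in $R$. Its second loop prices them using a level $\lambda$ that rises with each acceptance and decays with time. The decay paces the spending at a rate of about $b$.

**Algorithm 1: Screen**

1. $Z\leftarrow\emptyset$; $D\leftarrow\emptyset$; $R\leftarrow\mathcal N$.
2. While $R\ne\emptyset$ and $|Z|<k$:
   - Remove from $R$ a seller $u$ maximizing $f(u\mid Z)$.
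   - With probability $1-\varepsilon$, add $u$ to $D$.
   - Otherwise offer $p(u)=\varepsilon/k$. If $u$ accepts, set $w(u)\leftarrow f(u\mid Z)$ and add $u$ to $Z$.
3. $Q\leftarrow Z$; $\lambda\leftarrow0$. Give each $u\in R$ an independent uniform arrival time $t_u\in[0,1]$. Between arrivals, let $d\lambda/dt=-b\lambda/\gamma$.
4. When $u$ arrives, set $w(u)\leftarrow f(u\mid Q)$. If $w(u)>0$, offer
$$p(u)=\frac{w(u)}{\lambda+w(u)/\gamma}.$$
If $u$ accepts, add $u$ to $Q$ and increase $\lambda$ by $w(u)/\gamma$.
5. Return $(Q,D)$.

The reserve absorbs whatever budget $l\in[0,1]$ is left at the end. If $l<\varepsilon$, let $\mathrm{Fill}(l)=\emptyset$. Otherwise sort $Q\setminus Z$ by non-increasing $w(u)/p(u)$, and let $\mathrm{Fill}(l)$ consist of $Z$ and the longest prefix of price at most $l-\varepsilon$.

Given $Q$, define
$$q=f(Q),\qquad \nu=q/b=7q/5,\qquad h(X)=f(X\mid Q),$$
and the potential
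$$\Phi(y)=\inf_{\mu\ge\nu,\ \mu>0}\Big(\frac y\mu+\beta\ln\mu\Big).\tag{2}$$
If $\nu>0$, then $\Phi(y)=y/\nu+\beta\ln\nu$ for $y\le\beta\nu$, and $\Phi(y)=\beta+\beta\ln(y/\beta)$ for larger $y$. If $\nu=0$, the second formula holds throughout, with $\Phi(0)=-\infty$.

Procure selects a small set $T$ using this potential and prunes it until it nearly fits the budget. Call a pair $(U,\mu)$ *ready* if $w(U)\le7\mu/4$ and $U$ can be split into two parts, possibly empty, of weight at most $\mu$ each.

**Algorithm 2: Procure$(Q,D)$**

1. Choose $T\subseteq D$ with $|T|\le K$ maximizing $\Phi(h(T))-c(T)$. For $u\in T$, let $w(u)$ be its marginal gain under $h$ over its predecessors in $T$.
2. Let $\mu$ be the largest of $\nu$ and the weights in $T$. If $\mu=0$, return $\emptyset$. Set $U\leftarrow\{u\in T:c(u)\le w(u)/\mu\}$.
3. While $(U,\mu)$ is not ready:
   - If some $u\in U$ has $c(u)=w(u)/\mu$, delete the first such seller from $U$.
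   - Otherwise raise $\mu$ until there is such a seller or the pair is ready.
4. Put $x_u=w(u)/\mu$. Take the first split $U=U_1\cup U_2$ with $1\ge x(U_1)\ge x(U_2)$.
5. Draw $(\xi_1,\xi_2)$ from the table below, and offer $\xi_ix_u$ to each $u\in U_i$. Let $S_0$ be the set of sellers who accept, and let $P$ be the sum of their offers.
6. Return $S=S_0\cup\mathrm{Fill}(1-P)$. Pay each member of $S_0$ the supremum of its winning bids, and pay each other winner its posted price.

To specify the lottery, let $a_i=x(U_i)$, $W=a_1+a_2$ and $z=q/\mu\in[0,5/7]$. Let $\zeta$ be uniform on $[0,1]$. When $W>1$, let $\tau=(1-a_1)/a_2\in[0,1)$. Set
$$\kappa=\begin{cases}0,&W\le1,\ z\le2/7,\\ 2/5,&W\le1,\ z>2/7,\\ \max\{1/2,\ (6+7z)/16\},&W>1.\end{cases}$$

| Case | Probability | $\xi_1$ | $\xi_2$ |
|---|---|---|---|
| $W\le1$ | $1-\kappa$ | $1$ | $1$ |
| $W\le1$ | $\kappa$ | $\zeta$ | $1-\zeta$ |
| $W>1$ | $1-\kappa$ | $1$ | $\zeta\cdot\mathbf 1[\zeta\le\tau]$ |
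| $W>1$ | $1-\kappa$ | $\zeta$ | $\min\{1,1+\tau-\zeta\}$ |
| $W>1$ | $2\kappa-1$ | $\zeta$ | $1-\zeta$ |

In every row the offers total $a_1\xi_1+a_2\xi_2\le1$. Only the fourth row needs an argument. There the total is non-decreasing in $\zeta$ because $a_1\ge a_2$, and it equals $a_1+a_2\tau=1$ at $\zeta=1$.

### 3.1. Performance analysis of ScreenSelect

The first two lemmas describe the output of Screen. Lemma 1 says that the reserve behaves like a divisible good of value $q$ and price $b$.

**Lemma 1.** *In every run, $q\le2\,\mathrm{OPT}$. For every $l\in[0,1]$, we have $p(\mathrm{Fill}(l))\le l$ and*
$$w(\mathrm{Fill}(l))\ge\min\{q,\nu l\}-\mathcal O(\varepsilon)\mathrm{OPT}.$$

Lemma 2 lets us replace $\mathrm{OPT}$ by a benchmark involving only sets of constant size:
$$\Lambda=q+\max\{h(X)+\nu(1-c(X)):X\subseteq D,\ |X|\le K,\ c(X)\le1\}.\tag{3}$$

**Lemma 2.** $\mathbb E[\Lambda]\ge(1-\mathcal O(\varepsilon))\mathrm{OPT}$.

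Now fix the output of Screen. If Procure stops in Line 2, then $\nu=0$ and $T=\emptyset$. In that case $h$ vanishes on all candidate sets and $\Lambda=0$, so we may ignore it.

Let $(U,\mu)$ be the pair at the end of Line 3. Define
$$\sigma=\sum_{u\in U}(x_u-c(u))\in[0,W],\qquad G(\sigma)=\beta e^{(1+\sigma)/\beta-1}.$$
The surplus $\sigma$ links the two sides of the analysis. A small surplus forces a small benchmark, while a large surplus makes the random offers likely to be accepted.

**Lemma 3.** *We have $\Lambda\le\mu(z+G(\sigma))$. If $\mu=\nu$ and $\sigma\le4/5$, then $\Lambda\le\mu(z+1+\sigma)$.*

**Proof.** Let $X$ attain the maximum in (3), and put $y=\Lambda-q=h(X)+\nu(1-c(X))$. If $\nu>0$, the slope of $\Phi$ is at most $1/\nu$. If $\nu=0$, then $y=h(X)$. In both cases the first inequality below holds:
$$\Phi(y)\le\Phi(h(X))+1-c(X)\le\Phi(h(T))+1-c(T)\le\frac{w(T)}\mu-c(T)+1+\beta\ln\mu .$$
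The second inequality is the choice of $T$, and the third is (2). Every $u\in T\setminus U$ has $c(u)\ge w(u)/\mu$. Hence
$$\Phi(y)\le1+\sigma+\beta\ln\mu.\tag{4}$$
Dropping the constraint $\mu\ge\nu$ in (2) shows that $\Phi(y)\ge\beta+\beta\ln(y/\beta)$. Together with (4), this gives $y\le\mu G(\sigma)$.

If $\mu=\nu$ and $1+\sigma\le\beta$, the right side of (4) equals $\Phi((1+\sigma)\mu)$. As $\Phi$ is strictly increasing, $y\le(1+\sigma)\mu$. □

**Lemma 4.** *We have $W\le7/4$, and either $W\ge3/4$ or $\mu=\nu$.*

**Proof.** The first claim is part of readiness. For the second, note that every weight is at most $\mu$, and consider the last step of Line 3.

- If it deleted a seller $u$, then either $W+x_u>7/4$, or the split of $U\cup\{u\}$ into $U$ and $\{u\}$ was invalid. So $W>3/4$.
- If it raised $\mu$, then $w(U)>\mu'$ for all slightly smaller $\mu'$. So $W\ge1$.
- If there was no step and $\mu>\nu$, the heaviest seller of $T$ has weight $\mu$. It belongs to $U$ because its cost is at most 1. So $W\ge1$. □

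Up to the error in Lemma 1, the winners have weight at least $\mu V$, where
$$V=x(S_0)+\min\{z,\tfrac75z(1-P)\}.$$
Comparing the lottery with Lemma 3 on the range given by Lemma 4 yields the following bound.

**Lemma 5.** *Over the randomness of Line 5 of Procure, $\mu\,\mathbb E[V]\ge\frac5{12}\Lambda$.*

It remains to check the incentives.

**Lemma 6.** *ScreenSelect is a universally truthful BFM.*

**Proof.** Fix all random choices and all bids except that of $u$. Whether $u$ is deferred does not depend on its bid. If $u$ is not deferred, it receives at most one offer, which does not depend on its bid, and only its answer is used. So its allocation is monotone, and its threshold when it wins is the posted price.

Suppose that $u\in D$ wins and then lowers its bid. The objective in Line 1 of Procure increases equally for all sets containing $u$, and it is unchanged for the others. So $T$ and its weights stay the same.

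The run of Line 3 also stays the same. Originally, the equality $c(u)=w(u)/\mu$ could hold only at the final level, and $u$ was not deleted there. Thus, at every step at that level, either the pair was ready or another seller was first in line for deletion. With the lower bid the equality never holds for $u$, and the same steps occur.

Therefore $u$ receives the same offer and still wins. So the allocation is monotone, and all winning bids of $u$ lead to the same offer. Its threshold is at most this offer. Myerson's lemma now applies, and the total payment is at most $P+p(\mathrm{Fill}(1-P))\le1$. □

These lemmas give the main result.

**Theorem 1.** *For monotone submodular valuations, ScreenSelect is a universally truthful BFM that runs in time $n^{\mathcal O(\varepsilon^{-9})}$ in the value oracle model and satisfies*
$$\mathbb E[f(S)]\ge\big(\tfrac5{12}-\mathcal O(\varepsilon)\big)\mathrm{OPT}.$$
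*Hence every fixed ratio above $12/5$ is achievable in polynomial time.*

**Proof.** Let $F=\mathrm{Fill}(1-P)$. By submodularity, (1) and Lemma 1,
$$f(S)\ge f(F)+h(S_0)\ge w(F)+w(S_0)\ge\mu V-\mathcal O(\varepsilon)\mathrm{OPT}.$$
So for each output of Screen, Lemma 5 gives
$$\mathbb E[f(S)]\ge\tfrac5{12}\Lambda-\mathcal O(\varepsilon)\mathrm{OPT}.\tag{5}$$
The ratio follows from Lemma 2, and the incentive properties from Lemma 6.

Screen makes $\mathcal O(kn)$ queries, since its first loop recomputes marginal gains only when $Z$ grows. Procure examines $n^{\mathcal O(K)}$ sets and then takes $\mathcal O(K)$ steps, each examining at most $2^K$ splits. The threshold of $u\in S_0$ is the smaller of its offer and $c(u)+\Delta_u$, where $\Delta_u$ is the lead of $T$ in Line 1 over the best candidate set without $u$. So the payments are computed within the same time bound. □

## 4. BFM with linear query complexity

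Only Line 1 of Procure needs more than linearly many queries. We now shrink $D$ to constant size before that line. The idea is that a seller can be dropped if a sampled seller offers about the same marginal gain at no higher price.

Let $m=\max_u f(u)\le\mathrm{OPT}$, and assume $m>0$. Put $d=K/\varepsilon$. Take the complete $d$-ary tree of depth $K$, and let $M$ be its number of nodes. Each node $v$ receives a set $A_v$ of *representatives*, and the root receives $\emptyset$. Sellers are ordered by bid, with ties broken by index.

**Algorithm 3: Sparsify$(Q,D)$**

1. Visit the non-root nodes, parents first. At the $j$-th child $v$ of a node $v'$:
   - Call $u\in D$ *eligible* if it has not been sampled before and $h(u\mid A_{v'})\ge jm/d$. Sample each eligible seller independently with probability $\varepsilon/M$.
   - If at least two are sampled, the first one, $r$, becomes a representative. Let $\hat c(r)$ be the bid of the second, and set $A_v=A_{v'}\cup\{r\}$. *Mark* the unsampled eligible sellers that precede the second.
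   - Otherwise set $A_v=A_{v'}$ and mark all unsampled eligible sellers.
2. Let $D_1$ be the set of marked sellers who were never sampled. If $|D_1|>2M^2/\varepsilon^2$, set $D_1\leftarrow\emptyset$.
3. Return the set $D'$ consisting of $D_1$ and the representatives. Also return a set $A^*$ maximizing $f$ among the sets $A_v$ with $\hat c(A_v)\le1$.

The mechanism SparseSelect runs Screen and Sparsify, and replaces the bid of each representative $r$ by $\hat c(r)$. With probability $12/17$ it then runs Procure$(Q,D')$, and otherwise it buys $A^*$. In either case a winning representative is paid $\hat c(r)$.

Let $\Lambda'$ be the benchmark (3) for $D'$ with the replaced bids.

**Lemma 7.** *For each output of Screen, $\mathbb E[\Lambda'+f(A^*)]\ge\Lambda-\mathcal O(\varepsilon)\mathrm{OPT}$.*

**Theorem 2.** *For monotone submodular valuations and fixed $\varepsilon$, SparseSelect is a universally truthful polynomial-time BFM that makes $\mathcal O(n)$ value queries and satisfies*
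$$\mathbb E[f(S)]\ge\big(\tfrac5{17}-\mathcal O(\varepsilon)\big)\mathrm{OPT}.$$
*Hence every fixed ratio above $17/5$ is achievable with linearly many queries.*

**Proof.** The proof of (5) applies to any set of deferred sellers with any costs in $[0,1]$. Up to $\mathcal O(\varepsilon)\mathrm{OPT}$, the expected value is therefore at least
$$\tfrac{12}{17}\cdot\tfrac5{12}\,\mathbb E[\Lambda']+\tfrac5{17}\,\mathbb E[f(A^*)].$$
Lemmas 7 and 2 give the ratio. Screen and Sparsify make $\mathcal O((k+M)n)$ queries, and $|D'|$ is bounded by a function of $\varepsilon$.

For the incentives, fix the random choices and the other bids. Non-deferred sellers are covered by the proof of Lemma 6. Whether and where a deferred seller is sampled does not depend on its bid.

A sampled seller can win only by preceding all others sampled at its node. If it does, the outcome does not otherwise depend on its bid, and its threshold is its replaced bid.

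The bid of a never-sampled seller affects only its own mark in Line 1 of Sparsify. If it wins and lowers its bid, it stays marked and $D'$ is unchanged. The proof of Lemma 6 then applies.

Finally, $A^*$ is affordable, and a representative wins in Procure only if its offer is at least $\hat c(r)$. So the budget is respected. □

## 5. Conclusion

We have lowered the approximation ratio of BFMs for monotone submodular valuations to $2.4+\varepsilon$ in polynomial time, and to $3.4+\varepsilon$ with linearly many value queries. We have not determined whether the lower bound of 2 can be attained, or whether a clock auction can match Theorem 1.

## Appendix A. Proof of Lemma 1

Put $\theta=\mathrm{OPT}/k$. If $R\ne\emptyset$ after the first loop, then $|Z|=k$. Since $c(Z)\le\varepsilon$, the greedy order and submodularity give
$$w(u)\le f(u\mid Z)\le f(Z)/k\le\theta\qquad(u\in R).\tag{A.1}$$
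Also, $\lambda\le q/\gamma$ at all times. The price bound in the lemma holds because $p(Z)\le\varepsilon$. The other claims are trivial if $q=0$, so assume $q>0$.

Call $u\in Q\setminus Z$ *high* if $\lambda\ge\varepsilon q$ just before its arrival, and *low* otherwise. Let $H$ be the set of high sellers.

**The price of the high sellers.** Consider $\gamma\ln\max\{\lambda,\varepsilon q\}$. It starts at $\gamma\ln(\varepsilon q)$, ends at no more than $\gamma\ln(q/\gamma)$, and decreases at rate at most $b$. It never jumps down. When a high seller accepts, it jumps up by
$$\gamma\ln\Big(1+\frac{w(u)}{\gamma\lambda}\Big)\ge\frac{w(u)}{\lambda+w(u)/\gamma}=p(u).$$
Hence $p(H)\le b+3\varepsilon^2\ln(1/\varepsilon)\le b+\varepsilon$.

**The weight of the low sellers.** Put $\ell=\varepsilon q+\theta/\gamma$, and consider $\gamma\min\{\lambda,\ell\}$. It starts at 0, ends at no more than $\gamma\ell$, and decreases at rate at most $b\ell$. It never jumps down. By (A.1), it jumps up by exactly $w(u)$ when a low seller accepts. So the low sellers have total weight at most $(\gamma+b)\ell\le\ell$.

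**The bound on $q$.** The set $Z\cup H$ costs at most $b+2\varepsilon\le1$. By (1), its weight is at most $\mathrm{OPT}$. Thus $q\le\mathrm{OPT}+\varepsilon q+\varepsilon^5\mathrm{OPT}$. This gives $q\le2\,\mathrm{OPT}$ and $\ell=\mathcal O(\varepsilon)\mathrm{OPT}$.

**The weight of $\mathrm{Fill}(l)$.** If $l<\varepsilon$, then $\nu l=\mathcal O(\varepsilon)\mathrm{OPT}$ and we are done. Otherwise, taking the fraction
$$\alpha=\min\Big\{1,\frac{l-\varepsilon}{b+\varepsilon}\Big\}\ge\min\{1,l/b\}-4\varepsilon$$
of every high seller has price at most $l-\varepsilon$. The greedy prefix is within one item of the optimal fractional knapsack solution. Therefore
$$w(\mathrm{Fill}(l))\ge w(Z)+\alpha w(H)-\theta\ge\alpha q-\ell-\theta\ge\min\{q,\nu l\}-\mathcal O(\varepsilon)\mathrm{OPT}.\qquad\square$$

## Appendix B. Proof of Lemma 2

Fix an order on $O$, and let $O_{<u}$ denote the predecessors of $u$. Let $L$ be the set of sellers in $O$ who reject an offer in the first loop. Let $J=(O\cap R)\setminus Q$, with $R$ taken after that loop. Adding $O\cap D$, then $J$, then $L$ to $Q$ gives
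$$\mathrm{OPT}\le q+h(O\cap D)+w(J)+\sum_{u\in L}f(u\mid O_{<u}).\tag{B.1}$$
Each seller lies in $L$ with probability at most $\varepsilon$. So the last sum has expectation at most $\varepsilon\mathrm{OPT}$.

**The deferred sellers.** Fewer than $k/\varepsilon$ sellers of $O$ cost more than $\varepsilon/k$. Each seller of cost at most $\varepsilon/k$ that is examined in the first loop joins $Z$ with conditional probability $\varepsilon$. Since $|Z|\le k$, the expected number of such sellers is at most $k/\varepsilon$. Thus $\mathbb E|O\cap D|\le2k/\varepsilon$, and Markov's inequality gives $\Pr[|O\cap D|>K]\le\varepsilon$.

In (3), take $X=O\cap D$ when this set has size at most $K$, and $X=\emptyset$ otherwise. As $h(O\cap D)\le\mathrm{OPT}$, we get
$$\mathbb E\big[q+h(O\cap D)+\nu(1-c(O\cap D))\big]\le\mathbb E[\Lambda]+\varepsilon\mathrm{OPT}.\tag{B.2}$$

**The sellers in $J$.** Condition on the first loop. Let $\lambda_u$ be the level just before $u$ arrives, and let $O'=\{u\in O\cap R:c(u)\le\varepsilon^6\}$.

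There are at most $\varepsilon^{-6}$ sellers in $J\setminus O'$. By (A.1), their total weight is at most $\varepsilon\mathrm{OPT}$. Every $u\in J$ has zero weight or rejected its offer, so $w(u)\le c(u)(\lambda_u+\theta/\gamma)$. Hence
$$w(J)\le\sum_{u\in O'}c(u)\lambda_u+2\varepsilon\mathrm{OPT}.\tag{B.3}$$

Let $\lambda^{-u}(t)$ be the level at time $t$ when $u$ is left out of the second loop. This process is independent of $t_u$, and it agrees with $\lambda(t)$ for $t<t_u$. Therefore
$$\mathbb E[\lambda_u]=\int_0^1\mathbb E[\lambda^{-u}(t)]\,dt=\int_0^1\frac{\mathbb E\big[\lambda(t)\mathbf 1[t_u>t]\big]}{1-t}\,dt .$$
Define $C(t)=\sum_{u\in O'}c(u)\mathbf 1[t_u>t]/(1-t)$. It has mean $c(O')$ and variance at most $\varepsilon^6/(1-t)$. By Lemma 1, $0\le\lambda(t)\le2\,\mathrm{OPT}/\gamma$. It follows that
$$\mathbb E\sum_{u\in O'}c(u)\lambda_u=\int_0^1\mathbb E[\lambda(t)C(t)]\,dt\le c(O')\,\mathbb E\int_0^1\lambda(t)\,dt+\frac{2\,\mathrm{OPT}}\gamma\int_0^1\frac{\varepsilon^3\,dt}{\sqrt{1-t}} .$$
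The last term equals $4\varepsilon\mathrm{OPT}$.

Balancing the jumps of $\lambda$ against its decay gives
$$b\int_0^1\lambda(t)\,dt=w(Q\setminus Z)-\gamma\lambda(1)\le q,$$
so $\int_0^1\lambda(t)\,dt\le\nu$. Moreover $c(O')\le1-c(O\cap D)$, and both quantities are fixed by the conditioning. Substituting into (B.3) and removing the conditioning,
$$\mathbb E[w(J)]\le\mathbb E[\nu(1-c(O\cap D))]+6\varepsilon\mathrm{OPT}.$$
Together with (B.1) and (B.2), this gives $\mathrm{OPT}\le\mathbb E[\Lambda]+8\varepsilon\mathrm{OPT}$. □

## Appendix C. Proof of Lemma 5

All weights in $T$ are positive. Otherwise a seller could be removed without lowering $h(T)$, contrary to the choice of $T$ and the tie-breaking rule. For $u\in U$, put $s_u=1-c(u)/x_u\in[0,1]$, so that $\sigma=\sum_u x_us_u$.

If the multiplier of $u$ is uniform on $[0,1]$, then $u$ contributes $x_us_u$ to $\mathbb E[x(S_0)]$ and $x_u(s_u-s_u^2/2)$ to $\mathbb E[P]$. If the multiplier is 1, it contributes $x_u$ to both. If the multiplier is 0, it contributes nothing to $P$. We will also use
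$$V\ge x(S_0)+z(1-P).\tag{C.1}$$
In particular, in the second row of the lottery we have $\mathbb E[P]\le\min\{\sigma,W/2\}$. So for $W\le1$,
$$\mathbb E[V]\ge(1-\kappa)\big(W+\min\{z,\tfrac75z(1-W)\}\big)+\kappa\big(\sigma+z-z\min\{\sigma,W/2\}\big).\tag{C.2}$$

**Case 1: $W<3/4$.** By Lemma 4, $\mu=\nu$. So $z=5/7$ and $\kappa=2/5$. The first bracket of (C.2) equals $z+\min\{W,2/7\}\ge z+2W/7$. Using $\sigma\le W$,
$$\mathbb E[V]\ge z+\tfrac6{35}W+\tfrac25\sigma-\tfrac17W\ge z+\tfrac37\sigma\ge\tfrac5{12}(z+1+\sigma).$$
The second part of Lemma 3 finishes this case.

In the remaining cases, by the first part of Lemma 3, it suffices to prove
$$\mathbb E[V]-\tfrac5{12}z\ge\tfrac5{12}G(\sigma).\tag{C.3}$$
The function $G$ is increasing and convex.

**Case 2: $3/4\le W\le1$ and $z\le2/7$.** Here $V=W+\frac75z(1-W)$. Since $G(\sigma)\le G(W)$, convexity reduces (C.3) to $\sigma=W\in\{3/4,1\}$.

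- At $W=3/4$, the left side is $3/4-z/15>0.730>\frac5{12}G(3/4)$.
- At $W=1$, it is $1-5z/12>0.88>\frac5{12}G(1)$.

**Case 3: $3/4\le W\le1$ and $z>2/7$.** Here $\kappa=2/5$. For fixed $z$, the right side of (C.2) is affine in $(W,\sigma)$ on each of the two quadrilaterals given by $0\le\sigma\le W/2$ and $W/2\le\sigma\le W$. By convexity of $G$, we need only check their six vertices. The third column below holds for all $z\in[2/7,5/7]$.

| $(W,\sigma)$ | Right side of (C.2) | After subtracting $5z/12$ | $\frac5{12}G(\sigma)$ |
|---|---|---|---|
| $(3/4,\ 0)$ | $0.45+0.61z$ | $>0.505$ | $<0.481$ |
| $(3/4,\ 3/8)$ | $0.60+0.46z$ | $>0.612$ | $<0.593$ |
| $(3/4,\ 3/4)$ | $0.75+0.46z$ | $>0.762$ | $<0.730$ |
| $(1,\ 0)$ | $0.60+0.40z$ | $>0.588$ | $<0.481$ |
| $(1,\ 1/2)$ | $0.80+0.20z$ | $>0.645$ | $<0.635$ |
| $(1,\ 1)$ | $1+0.20z$ | $>0.845$ | $<0.839$ |

**Case 4: $1<W\le7/4$.** The last three rows of the lottery give the following marginal distributions.

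- $\xi_1$ is uniform with probability $\kappa$, and equals 1 with probability $1-\kappa$.
- $\xi_2$ is uniform with probability $\kappa$, equals 1 with probability $(1-\kappa)\tau$, and equals 0 otherwise.

For $\xi_2$, note that the third row supplies density $1-\kappa$ on $(0,\tau)$, and the fourth supplies the same density on $(\tau,1)$.

We have $a_1+a_2\tau=1$. By Cauchy–Schwarz, $\sum_u x_us_u^2\ge\sigma^2/W\ge4\sigma^2/7$. So (C.1) gives
$$\mathbb E[V]\ge z+(1-\kappa)(1-z)+\kappa\big((1-z)\sigma+\tfrac27z\sigma^2\big).$$

Put $y=\sigma-4/5\in[-4/5,19/20]$, so that $G=\frac95e^{5y/9}$. The quotient $(G-\frac95-y)/y^2$ increases with $y$. It tends to $5/18$ at $y=0$, and it is below $0.334$ at $y=19/20$. Hence $G\le\frac95+y+gy^2$, with $g=5/18$ for $y\le0$ and $g=0.334$ for $y\ge0$.

On each of these two intervals, the left side of (C.3) minus the right side is at least $\Pi(y)=d_0+d_1y+d_2y^2$, where
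$$d_0=\frac14-\frac{5z}{12}+\kappa\,\frac{67z-35}{175},\qquad d_1=\kappa\Big(1-\frac{19z}{35}\Big)-\frac5{12},\qquad d_2=\frac{2\kappa z}7-\frac{5g}{12}.$$
For an endpoint $y_1\in\{-4/5,19/20\}$ and $t\in[0,1]$,
$$\Pi(ty_1)=(1-t)^2d_0+2t(1-t)\big(d_0+\tfrac12d_1y_1\big)+t^2\,\Pi(y_1).$$
It therefore suffices to prove the four inequalities below. The first two also give $d_0\ge0$ and $d_0+\frac{19}{40}d_1\ge0$. Recall that $\kappa=1/2$ for $z\le2/7$, and $\kappa=(6+7z)/16$ for $2/7\le z\le5/7$.

1. **$d_1\ge0$.** The product $\kappa(1-19z/35)$ is decreasing on $[0,2/7]$ and concave on $[2/7,5/7]$. Its values at $2/7$ and $5/7$ are $207/490$ and $165/392$. Both exceed $5/12$.

2. **$d_0-\frac25d_1\ge0$.** This expression equals $(1-z)(\frac5{12}-\frac35\kappa)$, and $\kappa\le11/16<25/36$.

3. **$\Pi(-4/5)\ge0$.** We have $\Pi(-4/5)=\frac{55}{108}-\frac5{12}z-\kappa(1-z)$. For $z\le2/7$, this is $\frac1{108}+\frac z{12}$. For $z\ge2/7$, it is $\frac7{16}z^2-\frac{23}{48}z+\frac{29}{216}$, which has negative discriminant.

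4. **$\Pi(19/20)\ge0$.** We have $\Pi(19/20)\ge\kappa(\frac34+\frac z8)-\frac5{12}z-0.2715$. For $z\le2/7$, this bound is $0.1035-\frac{17}{48}z>0$. For $z\ge2/7$, it is $\frac7{128}z^2-\frac1{24}z+0.00975$, which has negative discriminant.

This proves (C.3) in the last case. □

## Appendix D. Proof of Lemma 7

Let $X$ attain the maximum in (3), and let $X_0$ be the set of its members who are never sampled. Each seller is sampled with probability at most $\varepsilon$. Applying (1) to $h$, and using $h(X)\le\mathrm{OPT}$, gives
$$\mathbb E[h(X_0)]\ge h(X)-\varepsilon\mathrm{OPT}.$$
Split $X_0$ into its marked part $X_1$ and its unmarked part $X_2$.

Start at the root and process the members of $X_2$ one at a time. At node $v'$ with next member $u$, let $j=\lfloor d\,h(u\mid A_{v'})/m\rfloor\le d$. If $j=0$, stay at $v'$; in this case $h(u\mid A_{v'})<m/d$. Otherwise move to the $j$-th child. Seller $u$ was eligible there but was neither sampled nor marked. So that child has a representative $r$ with
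$$\hat c(r)\le c(u),\qquad h(r\mid A_{v'})\ge jm/d\ge h(u\mid A_{v'})-m/d .$$

There are at most $K$ moves. Let $A$ be the set at the final node. Then $|A|\le|X_2|$ and $\hat c(A)\le c(X_2)\le1$. Summing over $X_2$ and using submodularity,
$$\sum_{u\in X_2}h(u\mid A)\le h(A)+Km/d\le f(A^*)+\varepsilon\mathrm{OPT}.$$
Consequently,
$$h(X_0)\le h(X_1\cup A)+f(A^*)+\varepsilon\mathrm{OPT}.$$
Unless Line 2 of Sparsify empties $D_1$, the set $X_1\cup A$ is a candidate in the definition of $\Lambda'$, with cost at most $c(X)$. In that event,
$$\Lambda'+f(A^*)\ge\Lambda-\big(h(X)-h(X_0)\big)-\varepsilon\mathrm{OPT}.$$

At each node, conditionally on the past, the expected number of sellers marked is at most $2M/\varepsilon$. This is the expected waiting time for two successes of probability $\varepsilon/M$. By Markov's inequality, $D_1$ is emptied with probability at most $\varepsilon$. Even then, $\Lambda'\ge q+\nu\ge\Lambda-\mathrm{OPT}$. Taking expectations gives $\mathbb E[\Lambda'+f(A^*)]\ge\Lambda-3\varepsilon\mathrm{OPT}$. □
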